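\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\oB}{\overline{\mathcal{B}}}
\newcommand{\oV}{\overline{\mathcal{V}}}
\newcommand{\oR}{\overline{\mathcal{R}}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\TM}{\mathrm{TM}}
\newcommand{\Os}{O_{*}}

\title{Sharp Concentration and Limit Laws for Transfer Interpolation\\ in High-Dimensional Linear Regression}
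\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Transfer MNI of Kim, Kim and Park pre-trains a minimum-$\ell_2$-norm interpolator (MNI) on source data and then moves to the nearest interpolator of the target data. Their main bound on its excess risk has no matching lower bound, restricts the covariate shift, and grows with the inverse of the smallest source eigenvalue. We determine this risk to first order for sub-Gaussian designs under arbitrary covariate and model shift. The variance concentrates with relative error $O(n^{-1/2})$, uniformly in the dimension and the condition numbers. The bias has one further fluctuation, and we show that it is asymptotically distributed as an explicit Gaussian quadratic form. This gives a necessary and sufficient condition for the risk to have a deterministic equivalent in the multiplicative sense. The condition can fail for two identical benign tasks, and when it fails the limit law can depend on the fourth moment of the design. We also locate the threshold for positive transfer with isotropically drawn coefficients and general covariances. Both main theorems allow ridge penalties, and in our design model they sharpen the additive approximation recently obtained for two-step ridge regression.
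\end{abstract}

\section{Introduction}
A model that interpolates noisy data can predict well, and a model fitted to one task can help with another. Kim, Kim and Park~\cite{KKP} combined these observations in the \textbf{Transfer MNI (TM)}, which is the interpolator of the target sample closest to the source MNI. Their main result \cite[Theorem~2]{KKP} bounds its bias and its variance inflation from above when the covariates are sub-Gaussian and both model and covariate shift are present.

That theorem leaves the size of the risk open. Its only lower bound is the target-only variance, which does not involve the source. Its bound on the variance inflation contains the reciprocal of the smallest source eigenvalue, and the authors leave a refinement for future work. With a common benign covariance and at least as many source as target samples, this bound diverges (Remark~\ref{rem:old}). We therefore ask:
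\begin{center}
\emph{How large is the excess risk of the Transfer MNI under general distribution shift,\\ and when is it described by a deterministic number at all?}
\end{center}

\textbf{Related work.}~~For one task, Bartlett et al.~\cite{BLLT} and Tsigler and Bartlett~\cite{TB} bounded the risk of the MNI through effective ranks. Hastie et al.~\cite{HMRT} found its value in the proportional regime. Dimension-free multiplicative approximations are due to Cheng and Montanari~\cite{CM} and Misiakiewicz and Saeed~\cite{MS}. Han and Xu~\cite{HX} described the law of the MNI, in the proportional regime, by a Gaussian sequence model. Under distribution shift, \cite{Mallinar,Tang} study an MNI trained on the source alone, and \cite{Song} studies an MNI trained on pooled samples. Proportional asymptotics for fine-tuning appear in \cite{DLB,GAH,BD}.

The closest result is that of Shabanzadeh, Wu and Mondelli \cite[Theorem~1]{SWM}. They replace both steps of the TM by ridge regression and prove a deterministic equivalent under both kinds of shift. The deterministic quantities in \eqref{eq:bars} below are theirs, with zero penalties now permitted. Their error bound has an additive term that can be much larger than the risk, and they anticipate a multiplicative bound in structured models such as power laws. Our contribution is the size and the law of the deviation from these quantities. We keep the i.i.d.\ coordinates of \cite{KKP}, whereas \cite{SWM} also allows certain dependent coordinates.

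The proofs use several known ideas. These are the block linearization of a sample covariance resolvent~\cite{KY}, leave-one-out martingales~\cite{BS}, invertibility through distances between rows~\cite{RV08}, and the characteristic-function form of Stein's method~\cite{Tik}. Central limit theorems for bilinear forms of a resolvent, and their sensitivity to the fourth moment, are known in the proportional regime~\cite{BMP,PZ}. Here we need a version that holds at the interpolation point, with an error relative to the fluctuation itself and uniform in the spectrum.

\textbf{Summary of contributions.}
\begin{itemize}
\item Theorem~\ref{thm:main} gives two-sided bounds on every component of the risk, with leading constant one and exponential tails. No relation between the source and target covariances is assumed. Corollary~\ref{cor:benign} deduces improved forms of all three upper bounds in \cite[Theorem~2]{KKP}.
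\item Theorem~\ref{thm:law} gives the law of the bias. It yields necessary and sufficient conditions for concentration and for consistency (Corollary~\ref{cor:iff}), and benign examples in which the risk is random to leading order.
\item Corollary~\ref{cor:threshold} extends the positive transfer threshold of \cite{KKP} to general covariances when the coefficients are drawn isotropically. Corollary~\ref{cor:multi} treats several sources.
\end{itemize}

\textbf{Notation.}~~We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_E^2=x^\top Ex$ for $E\succeq0$. The standard basis vectors are $e_j$, and $a\wedge b=\min(a,b)$. The relation $x=(1\pm\theta)y$ means $|x-y|\le\theta y$. The positive constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on the parameters $\nu,\varepsilon$ of Assumptions~\ref{as:model} and~\ref{as:gap}. They may change from line to line.

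\section{Preliminaries}
\textbf{Task setup.}~~Task $0$ is the target and tasks $1,\dots,Q$ are sources. For each task we observe
\[
y_q=X_q\beta_q+\xi_q,\qquad X_q\in\R^{n_q\times p},\qquad n_q<p.
\]

\begin{assumption}\label{as:model}
All designs and noises are independent. We have $X_q=Z_q\Sigma_q^{1/2}$, where $\Sigma_q\succ0$ has eigenvalues $\lambda_1^{(q)}\ge\dots\ge\lambda_p^{(q)}$ and $Z_q$ has i.i.d.\ centered, unit-variance, $\nu$-sub-Gaussian entries. The noise $\xi_q$ has mean zero and covariance $\sigma_q^2I$, with $\sigma_q>0$.
\end{assumption}

This is the model of \cite{KKP} without their bound on $\|\Sigma_0\Sigma_q^{-1}\|$. The contrast $\delta_q=\beta_q-\beta_0$ is arbitrary. Given penalties $\ell_q\ge0$, put $A_q=X_q^\top(X_qX_q^\top+\ell_qI)^\dagger$ and $H_q=A_qX_q$, and define
\[
\hat\beta_\M^{(q)}=A_qy_q,\qquad \hat\beta_\TM^{(q)}=\hat\beta_\M^{(0)}+(I-H_0)\hat\beta_\M^{(q)}.
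\]
The case of main interest is $\ell_0=\ell_q=0$, where these are the MNI and the TM. Positive penalties give the estimator of \cite{SWM}.

The excess risk is $\cR(\hat\beta)=\E[\|\hat\beta-\beta_0\|_{\Sigma_0}^2\mid X_0,\dots,X_Q]$. Until Section~\ref{sec:multi} we fix a source $q$ and set $n=n_0\wedge n_q$. Since
\[
\hat\beta_\TM^{(q)}-\beta_0=(I-H_0)(H_q\beta_q-\beta_0)+(I-H_0)A_q\xi_q+A_0\xi_0,
\]
the target-only and transfer risks are $\cR_\M=\cB_\M+\cV_\M$ and $\cR_\TM=\cB_\TM+\cV_\uparrow+\cV_\M$, as in \cite[Lemma~1]{KKP}. With $\Pi=(I-H_0)\Sigma_0(I-H_0)$, the components are
\begin{equation}\label{eq:bv}
\begin{aligned}
\cB_\M&=\|\beta_0\|_\Pi^2, &\qquad \cV_\M&=\sigma_0^2\Tr(\Sigma_0A_0A_0^\top),\\
\cB_\TM&=\|H_q\beta_q-\beta_0\|_\Pi^2, & \cV_\uparrow&=\sigma_q^2\Tr(\Pi A_qA_q^\top).
\end{aligned}
\end{equation}

\textbf{Effective regularization.}~~For each task let $\kappa_q>0$ be the unique solution of
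\[
\Tr\big(\Sigma_q(\Sigma_q+\kappa_qI)^{-1}\big)+\ell_q/\kappa_q=n_q,
\]
as in \cite{HMRT,CM}, and set
\[
S_q=\Sigma_q(\Sigma_q+\kappa_qI)^{-1},\qquad T_q=I-S_q,\qquad D_q=S_qT_q,\qquad \gamma_q=\Tr(S_q^2)/n_q\in(0,1).
\]

\begin{assumption}\label{as:gap}
There is $\varepsilon>0$ such that $\gamma_q\le1-\varepsilon$ for every task, including the target.
\end{assumption}

This condition appears in \cite[Proposition~2.2]{CM}. It says that the predicted single-task variance $\sigma_q^2\gamma_q/(1-\gamma_q)$ is at most a constant times the noise level. We compare it with the effective ranks $r_k(\Sigma)=\sum_{j>k}\lambda_j/\lambda_{k+1}$ and $R_k(\Sigma)=(\sum_{j>k}\lambda_j)^2/\sum_{j>k}\lambda_j^2$.

\begin{lemma}\label{lem:spec}
Every task satisfies $\kappa_q\le(\Tr\Sigma_q+\ell_q)/n_q$. Moreover:
\begin{itemize}
\item[(i)] Suppose that $b_*>1$, $k_q\le n_q/b_*$ and $r_{k_q}(\Sigma_q)\ge b_*n_q$. Then, with $\varepsilon=(1-1/b_*)^2$,
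\[
\gamma_q\le1-\varepsilon\quad\text{and}\quad\gamma_q\le\Upsilon_q/\varepsilon,\qquad\text{where }\ \Upsilon_q=\frac{k_q}{n_q}+\frac{n_q}{R_{k_q}(\Sigma_q)}.
\]
\item[(ii)] If $p\ge2n_q$, then $1-\gamma_q\ge\lambda^{(q)}_{2n_q}/(4\lambda^{(q)}_{\lfloor n_q/2\rfloor+1})$.
\end{itemize}
\end{lemma}

The hypothesis of (i) is Assumption~2 of \cite{KKP}, whose proof takes its constants from \cite{BLLT}. Any constants above one suffice here. Part (i) also covers isotropic designs with $p\ge b_*n_q$, and (ii) covers every power-law spectrum.

\section{Single-Source Transfer and Its Excess Risk}
The two tasks interact through
\[
W=\frac{\kappa_0D_0}{1-\gamma_0},\qquad M_q=\frac{W^{1/2}D_qW^{1/2}}{n_q(1-\gamma_q)},\qquad m_q=S_q\beta_q-\beta_0.
\]
The deterministic counterparts of \eqref{eq:bv} are
\begin{equation}\label{eq:bars}
\begin{aligned}
\oB_\M&=\|\beta_0\|_W^2, &\qquad \oV_\M&=\sigma_0^2\gamma_0/(1-\gamma_0),\\
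\oB_\TM&=\|m_q\|_W^2+\|\beta_q\|_{D_q}^2\Tr M_q, & \oV_\uparrow&=(\sigma_q^2/\kappa_q)\Tr M_q,
\end{aligned}
\end{equation}
and $\oR_\TM=\oB_\TM+\oV_\uparrow+\oV_\M$. We also need the \emph{fluctuation scale}
\[
\rho_q=\|\beta_q\|_{D_q}^2\,\|M_q\|\le\oB_\TM.
\]

\subsection{Concentration under Model and Covariate Shift}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model} and~\ref{as:gap} hold, let $1\le t\le cn$, and put $\epsilon_t=C\sqrt{t/n}$. With probability at least $1-Ce^{-t}$,
\[
\cB_\M=(1\pm\epsilon_t)\oB_\M,\qquad \cV_\M=(1\pm\epsilon_t)\oV_\M,\qquad \cV_\uparrow=(1\pm\epsilon_t)\oV_\uparrow,
\]
and
\begin{equation}\label{eq:main}
\Big|\cB_\TM^{1/2}-\oB_\TM^{1/2}\Big|\le\epsilon_t\oB_\TM^{1/2}+C\sqrt{t\rho_q},\qquad
\Big|\cR_\TM^{1/2}-\oR_\TM^{1/2}\Big|\le\epsilon_t\oR_\TM^{1/2}+C\sqrt{t\rho_q}.
\end{equation}
\end{theorem}

The target-only values $\oB_\M$ and $\oV_\M$ are the known ones \cite{HMRT,CM} and are included for comparison. Neither error term in \eqref{eq:main} can be reduced in order. For the first, take Gaussian isotropic designs with no penalty, $n_0=n_q=p/2$ and $\beta_q=0\ne\beta_0$. Then $\rho_q=0$, and $\cB_\TM/\|\beta_0\|^2$ has the $\mathrm{Beta}(n/2,n/2)$ law, whose fluctuations have order $n^{-1/2}$. For the second, see Example~\ref{ex}.

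\begin{remark}[Two-step ridge regression]\label{rem:swm}
Apart from logarithmic and spectral factors, the additive error in \cite[Theorem~1]{SWM} is $n_q^{-1/2}\|\beta_q\|_{T_q}^2\|W^{1/2}T_qW^{1/2}\|$. This is at least $\varepsilon\sqrt{n_q}\,\rho_q$, and it can exceed the risk by a factor of order $\sqrt{n_q}$ or more. For fixed $t$, the corresponding error from \eqref{eq:main} is $O((\rho_q\oB_\TM)^{1/2})$, which is never of larger order than $\oB_\TM$. Furthermore, $D_q\preceq I/4$ gives
\[
\rho_q\le\frac{\kappa_q\|\beta_q\|^2}{4\sigma_q^2}\,\oV_\uparrow .
\]
Hence $\cR_\TM/\oR_\TM\to1$ in probability whenever $n\to\infty$ and $\kappa_q\|\beta_q\|^2/\sigma_q^2\to0$. By Lemma~\ref{lem:spec}, this applies to summable power-law spectra with $p\ge2\max(n_0,n_q)$, bounded $\|\beta_q\|$, fixed noise and $\ell_q=o(n_q)$. The constants do not depend on $p$. For diagonal covariances and positive penalties all quantities converge under truncation, so the conclusion passes to $p=\infty$. For i.i.d.\ sub-Gaussian coordinates, this proves the multiplicative approximation anticipated after Corollary~1 of \cite{SWM}.
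\end{remark}

\subsection{Rates under Benign Covariates}
We now express the result in the terms used in \cite{KKP}. Let $L_q=\|\Sigma_q^{-1/2}\Sigma_0\Sigma_q^{-1/2}\|$, which is at most $\|\Sigma_0\Sigma_q^{-1}\|$.

\begin{corollary}\label{cor:benign}
Let $\ell_0=\ell_q=0$. Suppose that Assumption~\ref{as:model} holds and that both tasks satisfy the hypothesis of Lemma~\ref{lem:spec}(i). With probability at least $1-Ce^{-cn}$,
\[
\cB_\M\lesssim\kappa_0\|\beta_0\|^2,\qquad
\cB_\TM\lesssim\kappa_0\|\delta_q\|^2+(\kappa_0\wedge L_q\kappa_q)\|\beta_0\|^2,\qquad
\cV_\uparrow\lesssim\sigma_q^2\Upsilon_q\Big(L_q\wedge\frac{\kappa_0}{\lambda_p^{(q)}}\Big).
\]
\end{corollary}

\begin{remark}[Comparison with the original bounds]\label{rem:old}
Here $\kappa_q\le\|\Sigma_q\|r_0(\Sigma_q)/n_q$. In place of $\kappa_q$, \cite[Theorem~2]{KKP} has $\|\Sigma_q\|\psi_q$ with $\psi_q\ge\sqrt{r_0(\Sigma_q)/n_q}+r_0(\Sigma_q)/n_q$, and it has only the second entry of each minimum. Its variance bound is thus $\sigma_q^2\Upsilon_q\psi_0\|\Sigma_0\|/\lambda_p^{(q)}$. Since $\Upsilon_q\ge n_q\lambda_p^{(q)}/\Tr\Sigma_q$, that bound is at least $\sigma_q^2\sqrt{n_0/r_0(\Sigma_0)}$ when $\Sigma_q=\Sigma_0$ and $n_q\ge n_0$. It then diverges for every benign covariance, because the definition of benign includes $r_0(\Sigma_0)/n_0\to0$. Under the assumptions of \cite{KKP} we have $L_q=O(1)$, so Corollary~\ref{cor:benign} bounds $\cV_\uparrow$ by a constant times $\sigma_q^2\Upsilon_q$. This vanishes for a benign source.
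\end{remark}

\subsection{The Limit Law of the Bias}
When $\rho_q$ is comparable to $\oB_\TM$, Theorem~\ref{thm:main} bounds the bias only from above. In this regime the bias remains random. Let $\mu_4$ be the fourth moment of an entry of $Z_q$, and let $\mu_*=1\wedge\frac{\mu_4-1}{2}$. Define
\begin{equation}\label{eq:Xi}
\Xi(b)=\frac{\|b\|^2I+bb^\top}{1-\gamma_q}+(\mu_4-3)\diag(b_1^2,\dots,b_p^2),\qquad
\Gamma=\frac1{n_q}D_q^{1/2}\,\Xi(D_q^{1/2}\beta_q)\,D_q^{1/2}.
\end{equation}
These matrices are positive semidefinite, by \eqref{eq:Xibounds} below. Put
\[
\cB_{\mathrm G}=\|m_q+g\|_W^2,\qquad g\sim\mathcal N(0,\Gamma).
\]
In this subsection $\beta_0$ and $\beta_q$ are not both zero, so that $\oB_\TM>0$.

\begin{theorem}\label{thm:law}
Let Assumptions~\ref{as:model} and~\ref{as:gap} hold. For every $s\ge0$,
\begin{equation}\label{eq:laplace}
\big|\E e^{-s\cB_\TM}-\E e^{-s\cB_{\mathrm G}}\big|\le\frac{C\big(1+(s\oB_\TM)^{3/2}\big)}{\sqrt n}.
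\end{equation}
If $\mu_4>1$, then $\Prob(\cB_\TM\le x\oB_\TM)\le C\sqrt{x/\mu_*}$ for all $n^{-1/4}\le x\le1$.
\end{theorem}

\begin{corollary}\label{cor:iff}
Consider a sequence of problems with $n\to\infty$ and fixed $\nu,\varepsilon$.
\begin{itemize}
\item[(i)] The ratio $\cB_\TM/\oB_\TM$ converges in law if and only if $\cB_{\mathrm G}/\oB_\TM$ does, and the limits agree.
\end{itemize}
If in addition $\mu_4$ is bounded away from $1$, then:
\begin{itemize}
\item[(ii)] There are deterministic $a_n>0$ with $\cR_\TM/a_n\to1$ in probability if and only if $\rho_q/\oR_\TM\to0$. The same holds with $\cB_\TM,\oB_\TM$ in place of $\cR_\TM,\oR_\TM$.
\item[(iii)] $\cR_\TM\to0$ in probability if and only if $\oR_\TM\to0$.
\end{itemize}
\end{corollary}

\begin{example}[Benign tasks with a random risk]\label{ex}
Take no penalty, $n_0=n_q=n$, $p=n^3+2$, $\sigma_0=\sigma_q=1$ and a fixed entry law. Let $\Sigma_0=\Sigma_q=\diag(n-1,1,\lambda,\dots,\lambda)$, where $\lambda\sim n^{-2}$ is chosen so that $\kappa_0=\kappa_q=1$. Both tasks are benign, since $r_0\to2$ and $r_2=R_2=n^3$. The diagonal entries of $D_q$ are $(1-1/n)/n$, then $1/4$, then $n^3$ entries of order $n^{-2}$. Hence $\gamma_q\sim5/(4n)$, and $16nM_q-e_2e_2^\top\to0$ in trace norm. It follows that $16n(\oV_\M+\oV_\uparrow)\to21$.

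Let $\beta_0=\beta_q=\sqrt n\,e_1$, so there is no shift of either kind. Then $D_q^{1/2}\beta_q=(1+o(1))e_1$ and $\|m_q\|_W^2\sim n^{-2}$. Theorem~\ref{thm:main} and Corollary~\ref{cor:iff}(i) give
\[
16n\,\cR_\TM\ \Rightarrow\ 21+\chi_1^2 .
\]
Let instead $\beta_q=2\beta_0=2e_2$. Then $m_q=0$ and $D_q^{1/2}\beta_q=e_2$, so
\[
16n\,\cR_\TM\ \Rightarrow\ 21+(\mu_4-1)\chi_1^2 .
\]
In both cases $16n\oR_\TM\to22$. In the second case even the mean of the limit differs from $22$ for Gaussian designs. For Rademacher designs it gives $\cB_\TM/\oB_\TM\to0$, so the condition $\mu_4>1$ in Theorem~\ref{thm:law} is needed.
\end{example}

\subsection{The Threshold for Positive Transfer}
Let $\mathrm{SNR}=\|\beta_0\|^2/\sigma_q^2>0$ and $\mathrm{SSR}=\|\delta_q\|^2/\|\beta_0\|^2$. For isotropic Gaussian designs, transfer helps on average exactly when $\mathrm{SNR}(1-\mathrm{SSR})>p/(p-n_q-1)$ \cite[Corollary~1]{KKP}. The next result treats general covariances, with coefficients drawn as in the experiments of \cite{KKP}.

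\begin{corollary}\label{cor:threshold}
Let Assumptions~\ref{as:model} and~\ref{as:gap} hold with $\ell_0=\ell_q=0$. Draw $\beta_0$ and $\delta_q$ uniformly from centered spheres, independently of each other and of the designs and noises. Let $\E_\beta$ denote the average over them. There is a function $\hat\theta$ of the designs such that
\[
\E_\beta\cR_\TM<\E_\beta\cR_\M\iff\mathrm{SNR}(1-\mathrm{SSR})>\hat\theta .
\]
For $1\le t\le cn$, with probability at least $1-Ce^{-t}$,
\[
\hat\theta=(1\pm\epsilon_t)\,\frac{p}{n_q\kappa_q(1-\gamma_q)}\cdot\frac{\Tr(D_0D_q)}{\Tr(D_0S_q)} .
\]
\end{corollary}

If $\Sigma_q=I$, the deterministic threshold equals $p/(p-n_q)$ for every target covariance. In general the last ratio is at most one, which gives a sufficient condition that does not involve $\Sigma_0$. The threshold is accurate even when the gain is a vanishing fraction of the risk.

\section{Multi-Source Transfer with Fixed Weights}\label{sec:multi}
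For deterministic $w\in\R^Q$, let $\hat\beta_w=\hat\beta_\M^{(0)}+(I-H_0)\sum_{q=1}^Qw_q\hat\beta_\M^{(q)}$. When the weights sum to one, this is the weighted average of the $Q$ TM estimates. Define
\[
\oR_w=\oV_\M+\Big\|\sum_{q=1}^Qw_qS_q\beta_q-\beta_0\Big\|_W^2+\sum_{q=1}^Qw_q^2\Big(\frac{\sigma_q^2}{\kappa_q}+\|\beta_q\|_{D_q}^2\Big)\Tr M_q .
\]

\begin{corollary}\label{cor:multi}
Let Assumptions~\ref{as:model} and~\ref{as:gap} hold, let $n=\min_{0\le q\le Q}n_q$, and let $1\le t\le cn$. With probability at least $1-CQe^{-t}$,
\[
\Big|\cR(\hat\beta_w)^{1/2}-\oR_w^{1/2}\Big|\le C\sqrt{Qt/n}\;\oR_w^{1/2}+C\sum_{q=1}^Q|w_q|\sqrt{t\rho_q}.
\]
\end{corollary}

The weights are squared in the last sum defining $\oR_w$. Averaging therefore reduces both the variance inflation and the part of the bias caused by the random source designs.

\section{Conclusion and Future Work}
The excess risk of the TM is determined to first order by the matrices $W$ and $\Gamma$ and the quantities \eqref{eq:bars}. Away from Rademacher designs, it concentrates exactly when $\rho_q$ is negligible compared with $\oR_\TM$.

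\textbf{Remaining cases.}~~Our constants deteriorate as $\gamma_q\to1$, so we do not treat the interpolation threshold itself. The covariance \eqref{eq:Xi} relies on independent coordinates. Corollary~\ref{cor:multi} does not cover weights chosen by cross-validation, and we do not address the question in \cite{KKP} of whether that choice is consistent.

\begin{thebibliography}{99}\small
\bibitem{BMP} Z.~D. Bai, B.~Q. Miao and G.~M. Pan. On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35, 2007.
\bibitem{BS} Z.~D. Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2nd edition, 2010.
\bibitem{BLLT} P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{PNAS} 117, 2020.
\bibitem{BD} D.~Boharon and Y.~Dar. Transfer learning of linear regression with multiple pretrained models: benefiting from more pretrained models via overparameterization debiasing. arXiv:2602.16531.
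\bibitem{Burk} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 1973.
\bibitem{CM} C.~Cheng and A.~Montanari. Dimension free ridge regression. \emph{Ann. Statist.} 52, 2024. arXiv:2210.08571.
\bibitem{DLB} Y.~Dar, D.~LeJeune and R.~G. Baraniuk. The common intuition to transfer learning can win or lose: case studies for linear regression. arXiv:2103.05621.
\bibitem{GAH} R.~Ghane, D.~Akhtiamov and B.~Hassibi. Universality in transfer learning for linear models. arXiv:2410.02164.
\bibitem{HX} Q.~Han and X.~Xu. The distribution of ridgeless least squares interpolators. arXiv:2307.02044.
\bibitem{HMRT} T.~Hastie, A.~Montanari, S.~Rosset and R.~J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.} 50, 2022.
\bibitem{KKP} Y.~Kim, I.~Kim and S.~Park. Transfer learning for benign overfitting in high-dimensional linear regression. \emph{NeurIPS}, 2025. arXiv:2510.15337.
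\bibitem{KY} A.~Knowles and J.~Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169, 2017.
\bibitem{Mallinar} N.~Mallinar, A.~Zane, S.~Frei and B.~Yu. Minimum-norm interpolation under covariate shift. \emph{ICML}, 2024.
\bibitem{MS} T.~Misiakiewicz and B.~Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
\bibitem{PZ} G.~M. Pan and W.~Zhou. Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. \emph{Ann. Appl. Probab.} 18, 2008.
\bibitem{RV08} M.~Rudelson and R.~Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} 218, 2008.
\bibitem{RV13} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{SWM} Y.~Shabanzadeh, D.~Wu and M.~Mondelli. Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337.
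\bibitem{Song} Y.~Song, K.~Gu, S.~Bhattacharya and P.~Sur. Quantifying the effect of distribution shift on minimum norm interpolation. arXiv:2406.13944.
\bibitem{Tang} S.~Tang, J.~Wu, J.~Fan and C.~Jin. Benign overfitting in out-of-distribution generalization of linear models. \emph{ICLR}, 2025.
\bibitem{Tik} A.~N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 1980.
\bibitem{TB} A.~Tsigler and P.~L. Bartlett. Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Preliminary Lemmas}\label{app:A}
This appendix concerns one design, so we drop the task index. Thus $n$ is its sample size, $z_1,\dots,z_n$ are the rows of $Z$, and $\mu_4$ and $\Xi$ refer to this design. The eigenvalues of $S$ are $s_1\ge\dots\ge s_p$, and $\bar s_j=1-s_j$. With $\alpha=\ell/(n\kappa)\in[0,1)$,
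\begin{equation}\label{eq:basic}
\alpha+\frac1n\sum_js_j=1,\qquad \alpha+\frac1n\sum_js_j\bar s_j=1-\gamma,\qquad \Sigma T=\kappa S.
\end{equation}
We assume that $n$ exceeds a large constant. Otherwise Proposition~\ref{prop:one}, the goal of this appendix, holds trivially after adjusting $c$ and $C$.

We write $Y=\Os(a)$ if $\|Y\|_{L^r}\le C_ra$ for every $r\ge1$, with $C_r$ depending only on $r,\nu,\varepsilon$. This notation respects sums, products and conditional expectations.

\subsection{Concentration Inequalities}
We use three published results.
\begin{itemize}
\item[(F1)] \cite[Theorems~1.1 and~2.1]{RV13}. Let $z$ have independent, centered, unit-variance, $\nu$-sub-Gaussian coordinates, and let $B$ be deterministic. Then $\|Bz\|-\|B\|_F$ has sub-Gaussian norm at most $C\|B\|$. If $B$ is square, then $|z^\top Bz-\Tr B|\le C(\sqrt s\|B\|_F+s\|B\|)$ with probability at least $1-2e^{-s}$.
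\item[(F2)] \cite[Theorem~4.6.1]{Ver}. An $N\times k$ matrix with independent, centered, isotropic, $\nu$-sub-Gaussian rows has all singular values within $C(\sqrt k+\sqrt s)$ of $\sqrt N$, with probability at least $1-2e^{-s}$.
\item[(F3)] \cite{Burk}. Martingale differences $Y_i$ satisfy $\|\sum_iY_i\|_{L^r}^2\le C_r\sum_i\|Y_i\|_{L^r}^2$ for $r\ge2$.
\end{itemize}
By (F1), if $B$ is independent of $z$ and $\|B\|_F=\Os(a)$, then $\|Bz\|$ and $z^\top Bz-\Tr B$ are $\Os(a)$.

Let $Z'$ consist of $m$ rows of $Z$, and let $0\preceq B\preceq I$ be deterministic. For each unit $x\in\R^m$, (F1) applies to $Z'^\top x$. A union bound over a $1/4$-net of size $9^m$ gives, with probability at least $1-2e^{-s}$,
\begin{equation}\label{eq:net}
\|Z'BZ'^\top-(\Tr B)I\|\le C\big(\sqrt{(m+s)\Tr B}+m+s\big).
\end{equation}
For symmetric $B,B'$, expanding the product gives
\begin{equation}\label{eq:cov}
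\Cov(z_1^\top Bz_1,z_1^\top B'z_1)=2\Tr(BB')+(\mu_4-3)\sum_jB_{jj}B'_{jj}.
\end{equation}
For a Rademacher vector $z$, the covariance of $(b^\top z)z$ is $\|b\|^2I+bb^\top-2\diag(b_j^2)$. Hence $2\diag(b_j^2)\preceq\|b\|^2I+bb^\top$. Treating $\mu_4<3$ and $\mu_4\ge3$ separately, we obtain
\begin{equation}\label{eq:Xibounds}
\frac{\mu_*\|b\|^2}{1-\gamma}I\preceq\Xi(b)\preceq C\|b\|^2I.
\end{equation}

\begin{lemma}\label{lem:mart}
Let $f$ be an integrable function of $z_1,\dots,z_n$, and let $f_i$ not depend on $z_i$. Let $\mathcal G$ be an event with $\Prob(\mathcal G^c)\le Ce^{-cn}$. Suppose that for some $a>0$ and all $i$,
\[
f-f_i=\Os(na),\qquad \E_{z_i}\exp\big(\mathbf 1_{\mathcal G}|f-f_i|/a\big)\le2 .
\]
Then $f-\E f=\Os(a\sqrt n)$, and $\Prob(|f-\E f|>Ca\sqrt{nt})\le Ce^{-t}$ for $1\le t\le cn$.
\end{lemma}
\begin{proof}
Let $\E_i$ be expectation given $z_1,\dots,z_i$. Then $f-\E f=\sum_i(\E_i-\E_{i-1})(f-f_i)$. Split each $f-f_i$ into its parts on $\mathcal G$ and on $\mathcal G^c$.

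By H\"older's inequality, the parts on $\mathcal G^c$ contribute a sum of $L^r$ norm at most $C_rn^2a\,\Prob(\mathcal G^c)^{1/(2r)}$. This sum is $\Os(a)$, and by Markov's inequality it exceeds $a$ in absolute value with probability at most $Ce^{-cn}$.

The parts on $\mathcal G$ contribute martingale differences $Y_i$ with $\E_{i-1}\exp(|Y_i|/(2a))\le2$, by Jensen's inequality. Hence $\E_{i-1}e^{\theta Y_i}\le e^{C\theta^2a^2}$ for $|\theta|\le c/a$. Chernoff's bound gives $\Prob(|\sum_iY_i|>Ca(\sqrt{nt}+t))\le2e^{-t}$ for all $t>0$. Both claims follow.
\end{proof}

\subsection{A Well-Conditioned Rescaling}
Let $U=ZS^{1/2}/\sqrt n$, so that $X=\sqrt{n\kappa}\,UT^{-1/2}$. Its rows are $u_i=S^{1/2}z_i/\sqrt n$, and $U_{-i}$ is $U$ without row $i$.

\begin{lemma}\label{lem:cond}
There is an event $\Omega$ of probability at least $1-Ce^{-cn}$ on which
\[
\|U\|\le C,\qquad \alpha I+UU^\top\succeq cI,\qquad T+U_{-i}^\top U_{-i}\succeq cI\quad\text{for all }i.
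\]
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:net}, since $\Tr S\le n$. The other two use the following claim.

\emph{Claim.} Let $Z'$ consist of $m\le n$ rows of $Z$. Let $0\preceq B\preceq I$, and suppose that the eigenvalues of $B$ beyond the $m$ largest sum to at least $\theta n$, where $\theta\in(0,1]$. Then $Z'BZ'^\top\succeq c_\theta nI$ with probability at least $1-C_\theta e^{-c_\theta n}$.

To prove it, divide the rows into at most $C_\theta$ blocks of size at most $\theta'n$, where $\theta'$ is a small multiple of $\theta$. For a block $J$, let $P$ project onto the orthogonal complement of the vectors $B^{1/2}z_j$ from the other blocks. It is independent of the submatrix $Z_J$ and has corank at most $m$. Therefore $B'=B^{1/2}PB^{1/2}$ has trace at least $\theta n$. By \eqref{eq:net} with $s=\theta'n$, we have $Z_JB'Z_J^\top\succeq(\theta n/2)I$ with probability at least $1-2e^{-\theta'n}$. On this event every $x\in\R^m$ satisfies
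\[
\|B^{1/2}Z'^\top x\|^2\ge\|PB^{1/2}Z_J^\top x_J\|^2\ge(\theta n/2)\|x_J\|^2 .
\]
Averaging over the blocks proves the claim.

\emph{Second bound.} It is immediate if $\alpha\ge\varepsilon/4$. Otherwise, Cauchy--Schwarz gives $\sum_{j\le n}s_j\le n\sqrt\gamma\le n(1-\varepsilon/2)$. Thus $\sum_{j>n}s_j\ge\varepsilon n/4$, and the claim applies with $B=S$.

\emph{Third bound.} Let $\mathcal E$ be the span of the eigenvectors of $T$ with eigenvalue below $\varepsilon/4$, and let $k=\dim\mathcal E$. From $k(1-\varepsilon/4)^2\le(1-\varepsilon)n$ we get $k\le(1-\varepsilon/2)n$. Fix $i$ and a small constant $\theta$, and put $m=\max(k-\lceil\theta n\rceil,0)$. Split the rows other than $i$ into $Z'$, with $m$ rows, and $Z''$, with at least $\varepsilon n/4$ rows.

Let $\mathcal E_0=\mathcal E\cap\ker Z'$. Apply the claim with $B$ the projection onto $\mathcal E$. Except with exponentially small probability, $\dim\mathcal E_0\le\lceil\theta n\rceil$ and $\|Z'x\|\ge c\sqrt n\|x\|$ on $\mathcal E\cap\mathcal E_0^\perp$. Both statements are trivial if $m=0$. Now condition on $Z'$. If $\theta$ is small, (F2) gives $\|Z''x\|\ge c\sqrt n\|x\|$ on $\mathcal E_0$ and $\|Z''x\|\le C\sqrt n\|x\|$ on $\mathcal E$, again except with exponentially small probability. For $x=x_0+x_1\in\mathcal E$ with $x_0\in\mathcal E_0$ and $x_1\perp\mathcal E_0$, it follows that
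\[
\|x_1\|\le C\|Z'x\|/\sqrt n,\qquad \|x_0\|\le C\|Z''x\|/\sqrt n+C\|x_1\|.
\]
The matrix $S^{1/2}$ preserves $\mathcal E$, and $S\succeq\frac34I$ there. Hence $\|U_{-i}x\|\ge c\|x\|$ on $\mathcal E$.

Finally, write any $x\in\R^p$ as $x_{\mathcal E}+x_\perp$. Then $\|x_\perp\|^2\le(4/\varepsilon)\|x\|_T^2$ and $\|x_{\mathcal E}\|\le C\|U_{-i}x\|+C\|x_\perp\|$. A union bound over $i$ completes the proof.
\end{proof}

\subsection{Matrix Identities}
For $0\le\eta\le1/n$, put $T_\eta=T+\eta S$ and $\alpha_\eta=\alpha+\eta$, and define
\[
K=(\alpha_\eta I+UT_\eta^{-1}U^\top)^{-1},\qquad F=T_\eta^{-1}U^\top K,\qquad G=T_\eta^{-1}-FUT_\eta^{-1}.
\]
These always exist for $\eta>0$, and they exist on $\Omega$ for $\eta=0$. Direct multiplication shows that
\begin{equation}\label{eq:block}
\begin{pmatrix}T_\eta&U^\top\\U&-\alpha_\eta I\end{pmatrix}^{-1}=\begin{pmatrix}G&F\\F^\top&-K\end{pmatrix}.
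\end{equation}
At $\eta=0$, on $\Omega$,
\begin{equation}\label{eq:dict}
\begin{gathered}
A=(n\kappa)^{-1/2}T^{1/2}F,\qquad H-S=-T^{1/2}(G-I)T^{1/2},\\
(I-H)\Sigma(I-H)=\kappa T^{1/2}GSGT^{1/2}.
\end{gathered}
\end{equation}
Define $G_i,F_i,K_i$ in the same way from $U_{-i}$. Let $\Lambda$ be the maximum of $1$ and the operator norms of $G,F,K$ and all $G_i,F_i,K_i$.

For $\eta>0$ we have $G=(T_\eta+U^\top U/\alpha_\eta)^{-1}$ and $F=GU^\top/\alpha_\eta$. Also $K^{-1}\succeq\alpha I+UU^\top$ and $(T_\eta+U^\top U)F=U^\top(I+K-\alpha_\eta K)$. By Lemma~\ref{lem:cond} and continuity, $\Lambda\le C$ on $\Omega$ for all $\eta\in[0,1/n]$. For $\eta=1/n$ we always have $\Lambda\le n$, because $T_\eta\succeq\eta I$, $\alpha_\eta\ge\eta$ and $FF^\top\preceq G/\alpha_\eta$. Thus $\Lambda=\Os(1)$ at $\eta=1/n$.

Equation \eqref{eq:block} gives $G=I+(1-\eta)GS-FU$ and $F^\top=(1-\eta)F^\top S+KU$. For every matrix $V$ with $p$ rows, it follows that
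\begin{equation}\label{eq:rel}
\|S^{1/2}GV\|+\|F^\top V\|\le3\Lambda\big(\|S^{1/2}V\|+\|UV\|\big).
\end{equation}
The same bound holds with Frobenius norms throughout, and with $G_i,F_i$ in place of $G,F$. This is the inequality that makes all our errors relative.

For deterministic $V$, write $\|V\|_S=\|S^{1/2}V\|_F$ and $\sigma(V)=\|S^{1/2}V\|+\|V\|_S/\sqrt n$. Define
\[
\Omega_V=\Omega\cap\big\{\|UV\|_F\le C\|V\|_S,\ \|UV\|\le C\sigma(V)\big\}.
\]
By (F1), $\|UV\|_F^2$ is an average of $n$ independent variables of sub-exponential norm at most $C\|V\|_S^2$. Hence $\|UV\|_F=\Os(\|V\|_S)$. Bernstein's inequality and \eqref{eq:net} give $\Prob(\Omega_V^c)\le Ce^{-cn}$.

Differentiating \eqref{eq:block} gives $\partial_\eta G=FF^\top-GSG$ and $\partial_\eta F^\top=-F^\top SG-KF^\top$. From now on $\eta=1/n$, and $G^0,F^0$ denote the values at $\eta=0$. Integrating in $\eta$ and using \eqref{eq:rel}, we find on $\Omega_V\cap\Omega_{V'}$ that
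\begin{equation}\label{eq:dereg}
\|(G-G^0)V\|_F+\|(F-F^0)^\top V\|_F\le\frac{C\|V\|_S}{n},\qquad
\|V^\top(G-G^0)V'\|_1\le\frac{C\|V\|_S\|V'\|_S}{n},
\end{equation}
where $\|\cdot\|_1$ is the trace norm.

Let $d_i=\alpha_\eta+u_i^\top G_iu_i$. The Schur complement formula gives $1/d_i=K_{ii}\le\Lambda$. The Sherman--Morrison formula and the identity $T_\eta G+U^\top F^\top=I$ give
\begin{equation}\label{eq:loo}
G=G_i-\frac{G_iu_iu_i^\top G_i}{d_i},\qquad Fe_i=\frac{G_iu_i}{d_i},\qquad G-I=(1-\eta)SG-\sum_i\frac{u_iu_i^\top G_i}{d_i}.
\end{equation}
Since $\|u_i\|=\Os(1)$, \eqref{eq:rel} and (F1) show that for deterministic vectors $w,v$,
\begin{equation}\label{eq:small}
w^\top(G-G_i)v=\Os(\|w\|_S\|v\|_S/n),\qquad \|(G-G_i)v\|=\Os(\|v\|_S/\sqrt n).
\end{equation}

\subsection{Fluctuations and Means}
\begin{lemma}\label{lem:conc}
Let $\|V\|_S=1$, and let $f$ be one of $\Tr(V^\top GV)$, $\|S^{1/2}GV\|_F^2$ and $\|F^\top V\|_F^2$. Then $f-\E f=\Os(n^{-1/2})$, and $\Prob(|f-\E f|>C\sqrt{t/n})\le Ce^{-t}$ for $1\le t\le cn$.
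\end{lemma}
\begin{proof}
Let $f_i$ be the same expression in $G_i,F_i$, and let $h=V^\top G_iu_i$. By \eqref{eq:loo}, row $i$ of $F^\top V$ is $h^\top/d_i$, and the other rows form $F_i^\top V-F_i^\top u_ih^\top/d_i$. The three differences $f-f_i$ are therefore
\begin{gather*}
-\frac{\|h\|^2}{d_i},\qquad
-\frac{2h^\top V^\top G_iSG_iu_i}{d_i}+\frac{\|S^{1/2}G_iu_i\|^2\|h\|^2}{d_i^2},\\
-\frac{2h^\top V^\top F_iF_i^\top u_i}{d_i}+\frac{(1+\|F_i^\top u_i\|^2)\|h\|^2}{d_i^2}.
\end{gather*}
Each is at most $C\Lambda^4(1+\|u_i\|^2)\,n^{-1}\sum_{k=1}^3\|B_kz_i\|^2$ in absolute value, where
\[
B_1=V^\top G_iS^{1/2},\qquad B_2=V^\top G_iSG_iS^{1/2},\qquad B_3=V^\top F_iF_i^\top S^{1/2}.
\]
These matrices do not depend on $z_i$. By \eqref{eq:rel}, their Frobenius norms are $\Os(1)$, and are at most $C$ on $\Omega_V$. Thus $f-f_i=\Os(1/n)$, and
\[
\mathbf 1_{\Omega_V}|f-f_i|\le\frac Cn\sum_k\|B_kz_i\|^2\,\mathbf 1\{\|B_k\|_F\le C\}.
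\]
By (F1), Lemma~\ref{lem:mart} applies with $a=C/n$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $w,v$ be deterministic with $\|w\|_S=\|v\|_S=1$. Then:
\begin{itemize}
\item[(i)] $\E\,w^\top(G-I)v=O(1/n)$.
\item[(ii)] Both $\E\|S^{1/2}Gv\|^2$ and $\E\|F^\top v\|^2$ equal $(1-\gamma)^{-1}+O(n^{-1/2})$.
\item[(iii)] Put $\zeta=\sqrt n\,w^\top(G-I)v$, $a=S^{1/2}w$ and $b=S^{1/2}v$. If $\phi:\R\to\mathbb C$ is $C^2$ and $|\phi(0)|,|\phi'|,|\phi''|\le1$, then
\[
\E[\zeta\phi(\zeta)]=a^\top\Xi(b)a\;\E\phi'(\zeta)+O(n^{-1/2}).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Write $z=z_1$, $u=u_1$ and $d=d_1$. Put
\[
a'=S^{1/2}G_1w,\qquad b'=S^{1/2}G_1v,\qquad N=S^{1/2}G_1S^{1/2}.
\]
These do not depend on $z$. The norms $\|a'\|,\|b'\|,\|N\|$ are $\Os(1)$, and $\|N\|_F=\Os(\sqrt n)$.

\emph{Step 1: the denominator.} We have $d=\alpha_\eta+z^\top Nz/n$. Let $\bar d=\E_zd$ and $\omega=\E d$. By (F1), $d-\bar d=\Os(n^{-1/2})$. Since $d$ and $1/d$ are $\Os(1)$, Jensen's inequality gives $1/\bar d=\Os(1)$ and $c\le\omega\le C$. By \eqref{eq:loo} and (F1),
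\[
\Tr N-\Tr(SG)=\frac{z^\top N^2z}{nd}=\frac{\Tr N^2}{n\bar d}+\Os(n^{-1/2}).
\]
So $\Tr(SG)$ is within $\Os(n^{-1/2})$ of a variable that does not depend on $z_1$. By symmetry the same is true for every row. Its martingale differences are therefore $\Os(n^{-1/2})$, and (F3) gives $\Tr(SG)-\E\Tr(SG)=\Os(1)$. As $\Tr N-\Tr(SG)=\Os(1)$, we obtain
\begin{equation}\label{eq:omega}
\bar d=\omega+\Os(1/n),\qquad \omega=\alpha+\tfrac1n\E\Tr(SG)+O(1/n).
\end{equation}

\emph{Step 2: proof of (i).} Let $\vartheta=a^\top b'-(a^\top z)(b'^\top z)/d$. Let $Y=\Os(1)$ be a symmetric function of the rows. By the last identity in \eqref{eq:loo}, exchangeability and \eqref{eq:small},
\begin{equation}\label{eq:swap}
\E[Y\,w^\top(G-I)v]=\E[Y\vartheta]+O(1/n).
\end{equation}
Expand $1/d=1/\omega-(d-\omega)/\omega^2+(d-\omega)^2/(\omega^2d)$. The last term is $\Os(1/n)$. By \eqref{eq:cov} and \eqref{eq:omega},
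\[
\E_z\big[(a^\top z)(b'^\top z)(d-\omega)\big]=a^\top b'(\bar d-\omega)+\frac1n\Big(2a^\top Nb'+(\mu_4-3)\sum_ja_jb_j'N_{jj}\Big)=\Os(1/n).
\]
Hence
\begin{equation}\label{eq:theta}
\E_z\vartheta=(1-1/\omega)\,a^\top b'+\Os(1/n).
\end{equation}
Taking $Y=1$ in \eqref{eq:swap} and using \eqref{eq:small} gives $\E\,w^\top(T+S/\omega)Gv=w^\top v+O(1/n)$. The matrix $P=(T+S/\omega)^{-1}$ commutes with $S$ and has norm at most $C$. Replacing $w$ by $Pw$ and using homogeneity, we get
\[
\E\,x^\top Gx'=x^\top Px'+O(\|x\|_S\|x'\|_S/n)\qquad\text{for all }x,x'.
\]
Sum this over $x=x'=S^{1/2}e_j$, noting that $\sum_j\|Se_j\|^2\le n$. With \eqref{eq:omega} this yields
\[
1=\frac\alpha\omega+\frac1n\sum_j\frac{s_j}{\omega\bar s_j+s_j}+O(1/n).
\]
Subtracting it from the first identity in \eqref{eq:basic} gives
\[
(\omega-1)\Big(\frac\alpha\omega+\frac1n\sum_j\frac{s_j\bar s_j}{\omega\bar s_j+s_j}\Big)=O(1/n).
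\]
The second factor is at least $(1-\gamma)/\max(1,\omega)\ge c$. Thus $\omega=1+O(1/n)$, and \eqref{eq:theta} becomes $\E_z\vartheta=\Os(1/n)$. This proves (i).

We record two consequences. First, $1/d=1+\Os(n^{-1/2})$. Second, (i), Lemma~\ref{lem:conc}, polarization and \eqref{eq:small} show that for all deterministic $x,x'$,
\begin{equation}\label{eq:iso}
x^\top(G-I)x'\quad\text{and}\quad x^\top(G_1-I)x'\quad\text{are}\quad\Os(\|x\|_S\|x'\|_S/\sqrt n).
\end{equation}

\emph{Step 3: proof of (ii).} Multiply the last identity in \eqref{eq:loo} by $v^\top GS$ on the left and by $v$ on the right. Take expectations and use \eqref{eq:small} and \eqref{eq:iso}. This gives
\[
\E\|b'\|^2-1=\E\,b'^\top Sb'-\E\big[\sqrt n\,(v^\top GSu)(b'^\top z)/d\big]+O(n^{-1/2}).
\]
By \eqref{eq:loo}, $\sqrt n\,v^\top GSu=b'^\top Sz-(b'^\top z)\,z^\top NSz/(nd)$. By (F1), and by \eqref{eq:iso} summed over $x=x'=Se_j$, we have $z^\top NSz/n=\gamma+\Os(n^{-1/2})$. The last expectation above is therefore $\E\,b'^\top Sb'-\gamma\E\|b'\|^2+O(n^{-1/2})$. Hence $(1-\gamma)\E\|b'\|^2=1+O(n^{-1/2})$, and \eqref{eq:small} gives the first claim. The second follows from $\E\|F^\top v\|^2=\E[(b'^\top z)^2/d^2]$.

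\emph{Step 4: proof of (iii).} Let $\zeta_1=\sqrt n\,w^\top(G_1-I)v$. Both $\zeta$ and $\zeta_1$ are $\Os(1)$, and
\[
\zeta-\zeta_1=-\frac{(a'^\top z)(b'^\top z)}{\sqrt n\,d},\qquad \phi(\zeta)=\phi(\zeta_1)+\phi'(\zeta_1)(\zeta-\zeta_1)+\Os(1/n).
\]
Apply \eqref{eq:swap} with $Y=\phi(\zeta)$ and multiply by $\sqrt n$. The term containing $\phi(\zeta_1)$ is $O(n^{-1/2})$, because $\E_z\vartheta=\Os(1/n)$. Replacing $1/d$ by $1$ in the term containing $\phi'(\zeta_1)$, we get
\[
\E[\zeta\phi(\zeta)]=\E[\phi'(\zeta_1)\Psi]+O(n^{-1/2}),\qquad \Psi=\Cov_z\big((a^\top z)(b'^\top z),(a'^\top z)(b'^\top z)\big).
\]
By \eqref{eq:cov},
\[
\Psi=(a^\top a')\|b'\|^2+(a^\top b')(a'^\top b')+(\mu_4-3)\sum_ja_ja_j'(b_j')^2 .
\]
Up to errors $\Os(n^{-1/2})$, \eqref{eq:iso} gives $a^\top a'=1$ and $a^\top b'=a^\top b$. With the same error, (ii), Lemma~\ref{lem:conc}, \eqref{eq:small} and polarization give $\|b'\|^2=1/(1-\gamma)$ and $a'^\top b'=a^\top b/(1-\gamma)$.

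For the last sum, put $\pi_j=\|Se_j\|/\sqrt n$. Then $\sum_j\pi_j^2\le1$ and $\pi_j\le n^{-1/2}$. By \eqref{eq:iso}, $a_j'-a_j$ and $b_j'-b_j$ are $\Os(\pi_j)$. Minkowski's inequality gives
\[
\sum_ja_j\big(a_j'(b_j')^2-a_jb_j^2\big)=\Os\Big(\sum_j|a_j|\pi_j(|a_j|+|b_j|+\pi_j)^2\Big)=\Os(n^{-1/2}).
\]
Thus $\Psi=a^\top\Xi(b)a+\Os(n^{-1/2})$. Since $\phi'(\zeta_1)=\phi'(\zeta)+\Os(n^{-1/2})$, (iii) follows.
\end{proof}

\subsection{Estimates for a Single Design}
\begin{proposition}\label{prop:one}
Let $E\succeq0$ and $m,\beta,x\in\R^p$ be deterministic. For $1\le t\le cn$ and $\epsilon_t=C\sqrt{t/n}$, the following hold with probability at least $1-Ce^{-t}$:
\begin{itemize}
\item[(a)] $\Tr\big(E(I-H)\Sigma(I-H)\big)=(1\pm\epsilon_t)\,\kappa\Tr(ED)/(1-\gamma)$;
\item[(b)] $\Tr(EAA^\top)=(1\pm\epsilon_t)\Tr(ED)/(n\kappa(1-\gamma))$;
\item[(c)] $|\Tr(E(H-S))|\le\epsilon_t\Tr(ED)$;
\item[(d)] with $\bar J^2=\|m\|_E^2+\|\beta\|_D^2\Tr(ED)/(n(1-\gamma))$,
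\[
\big|\,\|m+(H-S)\beta\|_E-\bar J\,\big|\le\epsilon_t\|\beta\|_D\big(\|E^{1/2}DE^{1/2}\|+\Tr(ED)/n\big)^{1/2}.
\]
\end{itemize}
Moreover, let $\Gamma=D^{1/2}\Xi(D^{1/2}\beta)D^{1/2}/n$ and $\theta=\|x\|_D\|\beta\|_D/\sqrt n$. Then
\begin{equation}\label{eq:cf}
\big|\E e^{\mathrm ix^\top(H-S)\beta}-e^{-x^\top\Gamma x/2}\big|\le C(1+\theta^3)/\sqrt n .
\end{equation}
\end{proposition}
\begin{proof}
We may assume that $E$, $\beta$ and $x$ are nonzero. Let $V=T^{1/2}E^{1/2}$, so that $\|V\|_S^2=\Tr(ED)$ and $\|S^{1/2}V\|^2=\|E^{1/2}DE^{1/2}\|$.

\emph{Parts (a)--(c).} By \eqref{eq:dict}, the three traces are, on $\Omega$,
\[
\kappa\|S^{1/2}G^0V\|_F^2,\qquad \|(F^0)^\top V\|_F^2/(n\kappa),\qquad -\Tr\big(V^\top(G^0-I)V\big).
\]
Replace $G^0,F^0$ by $G,F$ using \eqref{eq:dereg}. The means follow by summing Lemma~\ref{lem:mean}(i),(ii) over the columns of $V$. The deviations are bounded by Lemma~\ref{lem:conc}.

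\emph{Part (d).} Scale $m$ and $\beta$ together so that $v=T^{1/2}\beta$ has $\|v\|_S=1$. Put $\tilde m=E^{1/2}m$, $\tau=\|V\|_S/\sqrt n$ and $\sigma=\sigma(V)$. Note that $\tau\le\sigma$ and $\tau\le\bar J$. Define
\[
J=\|\tilde m-V^\top(G-I)v\|,\qquad f=(J^2+\tau^2)^{1/2},\qquad \bar f=(\bar J^2+\tau^2)^{1/2}.
\]
On $\mathcal G=\Omega_V\cap\Omega_v$, \eqref{eq:dict} and \eqref{eq:dereg} show that $J$ is within $C\tau/\sqrt n$ of the norm in (d). It suffices to prove $|J-\bar J|\le C\sigma\sqrt{t/n}$. Moreover,
\[
|J-\bar J|=|f-\bar f|\,\frac{f+\bar f}{J+\bar J}\le3|f-\bar f|,
\]
so we may work with $f$.

Let $f_i$ be $f$ with $G_i$ in place of $G$. Put
\[
o=\frac{\tilde m-V^\top(G_i-I)v}{f_i},\qquad \Delta=\frac{V^\top G_iu_i\,(u_i^\top G_iv)}{d_i}.
\]
The vector $o$ does not depend on $z_i$, and $\|o\|\le1$. By \eqref{eq:loo}, $f^2=f_i^2+2f_i\,o^\top\Delta+\|\Delta\|^2$. Hence $o^\top\Delta\le f-f_i\le o^\top\Delta+\|\Delta\|^2/(2f_i)$. Since also $|f-f_i|\le\|\Delta\|$ and $f_i\ge\tau$,
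\[
|f-f_i|\le|o^\top\Delta|+\min\big(\|\Delta\|^2/\tau,\|\Delta\|\big).
\]
On $\mathcal G$, \eqref{eq:rel} gives $\|V^\top G_iS^{1/2}\|\le C\sigma$, $\|V^\top G_iS^{1/2}\|_F\le C\sqrt n\,\tau$ and $\|S^{1/2}G_iv\|\le C$. These three conditions do not involve $z_i$, and $1/d_i\le C$ on $\mathcal G$. By (F1) there are $Y_1,Y_2,Y_3\ge0$, each of sub-Gaussian norm at most $C$ given the other rows, such that on $\mathcal G$
\[
|o^\top\Delta|\le\sigma Y_1Y_2/n,\qquad \|\Delta\|\le\tau Y_1/\sqrt n+\sigma Y_1Y_3/n .
\]
For $y,y'\ge0$ we have $\min((y+y')^2/\tau,y+y')\le4y^2/\tau+2y'$. Therefore
\[
\mathbf 1_{\mathcal G}|f-f_i|\le\frac{C\sigma}n\,(Y_1^2+Y_2^2+Y_3^2).
\]
Also $|f-f_i|\le\|\Delta\|=\Os(\tau/\sqrt n)$. Lemma~\ref{lem:mart} with $a=C\sigma/n$ gives $\Var f\le C\sigma^2/n$, and $|f-\E f|\le C\sigma\sqrt{t/n}$ with the required probability.

It remains to compare $\E f$ with $\bar f$. Lemma~\ref{lem:mean}(i) gives $|\E\,\tilde m^\top V^\top(G-I)v|\le C\sigma\|\tilde m\|/n$. Apply Lemma~\ref{lem:mean}(iii) with $\phi(y)=y$ to each column of $V$, and sum. The matrix $\Xi(S^{1/2}v)-I/(1-\gamma)$ has trace norm at most $C$, so
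\[
\E\|V^\top(G-I)v\|^2=\frac{\tau^2}{1-\gamma}+O\Big(\frac{\|S^{1/2}V\|^2}n+\frac{\tau^2}{\sqrt n}\Big)=\frac{\tau^2}{1-\gamma}+O\Big(\frac{\sigma\tau}{\sqrt n}\Big).
\]
The last step uses $\|S^{1/2}V\|\le\sigma\wedge(\sqrt n\,\tau)$. Thus $|\E f^2-\bar f^2|\le C\sigma\bar f/\sqrt n$. With the variance bound, this gives $|\E f-\bar f|\le C\sigma/\sqrt n$ and proves (d).

\emph{Proof of \eqref{eq:cf}.} In Lemma~\ref{lem:mean}(iii), take $w=-T^{1/2}x/\|x\|_D$ and $v=T^{1/2}\beta/\|\beta\|_D$. Write $\varsigma^2=a^\top\Xi(b)a\ge0$, so that $\theta^2\varsigma^2=x^\top\Gamma x$. By \eqref{eq:dict} and \eqref{eq:dereg}, $|x^\top(H-S)\beta-\theta\zeta|\le C\theta/\sqrt n$ outside an event of probability $Ce^{-cn}$.

Let $\varphi(r)=\E e^{\mathrm ir\zeta}$. The choice $\phi(y)=e^{\mathrm iry}/(1+r^2)$ gives $|\varphi'(r)+r\varsigma^2\varphi(r)|\le C(1+r^2)/\sqrt n$. Since $\varphi(0)=1$,
\[
\big|\varphi(\theta)-e^{-\theta^2\varsigma^2/2}\big|\le\int_0^\theta e^{-(\theta^2-r^2)\varsigma^2/2}\,\frac{C(1+r^2)}{\sqrt n}\,dr\le\frac{C(1+\theta^3)}{\sqrt n}.
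\]
This proves \eqref{eq:cf}.
\end{proof}

\section{Proofs}
We restore the task indices, except in the first proof. We take $c$ small enough that $\epsilon_t\le1/2$ for $t\le cn$. The target design is independent of the sources, so Proposition~\ref{prop:one} applies to it with a matrix $E$ that depends on the source designs.

\subsection{Proof of Lemma~\ref{lem:spec}}
The bound on $\kappa$ follows from $s_j\le\lambda_j/\kappa$. For every $k<n$, \eqref{eq:basic} gives
\begin{equation}\label{eq:gap}
1-\gamma\ge\bar s_{k+1}\Big(\alpha+\frac1n\sum_{j>k}s_j\Big)\ge\bar s_{k+1}(1-k/n).
\end{equation}
In case (i), $n\ge\sum_{j>k}s_j\ge r_ks_{k+1}$, so $\bar s_{k+1}\ge1-1/b_*$. The first claim follows from \eqref{eq:gap}. Also $n\ge\sum_{j>k}\lambda_j\bar s_j/\kappa\ge\sqrt\varepsilon\sum_{j>k}\lambda_j/\kappa$. Hence
\[
n\gamma\le k+\sum_{j>k}\lambda_j^2/\kappa^2\le k+\frac{n^2}{\varepsilon R_k}.
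\]
In case (ii), $s_{2n}\le1/2$, which means $\kappa\ge\lambda_{2n}$. For $k=\lfloor n/2\rfloor$ we get $\bar s_{k+1}\ge\lambda_{2n}/(2\lambda_{k+1})$, and \eqref{eq:gap} applies. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
For $\cB_\M$ and $\cV_\M$, apply Proposition~\ref{prop:one}(a),(b) to the target with $E=\beta_0\beta_0^\top$ and $E=\Sigma_0$, respectively. Here $\Tr(\Sigma_0D_0)=n_0\kappa_0\gamma_0$.

Let $h=H_q\beta_q-\beta_0=m_q+(H_q-S_q)\beta_q$. Part (a) for the target, with $E=A_qA_q^\top$ and with $E=hh^\top$, gives
\begin{equation}\label{eq:stage}
\cV_\uparrow=(1\pm\epsilon_t)\sigma_q^2\Tr(WA_qA_q^\top),\qquad \cB_\TM=(1\pm\epsilon_t)\|h\|_W^2 .
\end{equation}
Parts (b) and (d) for the source, with $E=W$, give $\sigma_q^2\Tr(WA_qA_q^\top)=(1\pm\epsilon_t)\oV_\uparrow$ and
\[
\Big|\|h\|_W-\oB_\TM^{1/2}\Big|\le C\sqrt{t/n_q}\,\|\beta_q\|_{D_q}\big(n_q\|M_q\|+\Tr M_q\big)^{1/2}\le C\sqrt{t\rho_q}+\epsilon_t\oB_\TM^{1/2}.
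\]
With \eqref{eq:stage}, this proves the claims for $\cV_\uparrow$ and $\cB_\TM$. Finally, $\cR_\TM^{1/2}$ is the Euclidean norm of $(\cB_\TM^{1/2},\cV_\uparrow^{1/2},\cV_\M^{1/2})$, so the last claim follows from the triangle inequality. \qed

\subsection{Proof of Corollary~\ref{cor:benign}}
Lemma~\ref{lem:spec}(i) gives Assumption~\ref{as:gap}. Take $t=cn$. Since $D_0\preceq I/4$ and $\kappa_0D_0=T_0\Sigma_0T_0\preceq\Sigma_0$,
\[
W\preceq C\kappa_0I\preceq C(\kappa_0/\lambda_p^{(q)})\Sigma_q,\qquad W\preceq CL_q\Sigma_q .
\]
The bound on $\cB_\M$ follows from Theorem~\ref{thm:main}. So does the bound on $\cV_\uparrow$, because $\Tr(\Sigma_qD_q)=n_q\kappa_q\gamma_q$ and $\gamma_q\lesssim\Upsilon_q$. By \eqref{eq:stage},
\[
\cB_\TM\lesssim\|H_q\delta_q\|_W^2+\|(I-H_q)\beta_0\|_W^2 .
\]
As $H_q$ is an orthogonal projection, the two terms are at most $C\kappa_0\|\delta_q\|^2$ and $C\kappa_0\|\beta_0\|^2$. The second is also at most $CL_q\|(I-H_q)\beta_0\|_{\Sigma_q}^2\lesssim L_q\kappa_q\|\beta_0\|^2$, by Proposition~\ref{prop:one}(a) for the source. \qed

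\subsection{Proof of Theorem~\ref{thm:law}}
Write $\cB_\TM=(1+Y)\|h\|_W^2$, with $Y=0$ if $h=0$. Integrating the tail bound \eqref{eq:stage} gives $\E(|Y|\wedge1)\le C/\sqrt n$. For $y\ge0$ and $Y\ge-1$ we have $|e^{-y(1+Y)}-e^{-y}|\le2(|Y|\wedge1)$. It therefore suffices to prove \eqref{eq:laplace} with $\|h\|_W^2$ in place of $\cB_\TM$.

Let $x\sim\mathcal N(0,2sW)$ be independent of everything else. Then
\[
\E e^{-s\|h\|_W^2}=\E\big[e^{\mathrm ix^\top m_q}e^{\mathrm ix^\top(H_q-S_q)\beta_q}\big],\qquad
\E e^{-s\cB_{\mathrm G}}=\E\big[e^{\mathrm ix^\top m_q}e^{-x^\top\Gamma x/2}\big].
\]
Apply \eqref{eq:cf} conditionally on $x$. Gaussian moment comparison gives
\[
\E\theta^3\le C\big(s\|\beta_q\|_{D_q}^2\Tr(WD_q)/n_q\big)^{3/2}\le C(s\oB_\TM)^{3/2},
\]
which proves \eqref{eq:laplace}.

For the lower tail, let $\Gamma'=W^{1/2}\Gamma W^{1/2}$ and $\tilde m=W^{1/2}m_q$. By \eqref{eq:Xibounds},
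\begin{equation}\label{eq:Gp}
\mu_*\|\beta_q\|_{D_q}^2M_q\preceq\Gamma'\preceq C\|\beta_q\|_{D_q}^2M_q .
\end{equation}
Put $y=1+2s\Tr\Gamma'$. Then $\det(I+2s\Gamma')\ge y$ and $I+2s\Gamma'\preceq yI$. Hence
\begin{align*}
\E e^{-s\cB_{\mathrm G}}&=\det(I+2s\Gamma')^{-1/2}\exp\big(-s\tilde m^\top(I+2s\Gamma')^{-1}\tilde m\big)\\
&\le y^{-1/2}e^{-s\|\tilde m\|^2/y}\le(y+2s\|\tilde m\|^2)^{-1/2}\le(2s\mu_*\oB_\TM)^{-1/2}.
\end{align*}
Now let $x\in[n^{-1/4},1]$ be the number in the statement, and take $s=1/(x\oB_\TM)$. Markov's inequality and \eqref{eq:laplace} give
\[
\Prob(\cB_\TM\le x\oB_\TM)\le e\,\E e^{-s\cB_\TM}\le C\sqrt{x/\mu_*}+Cx^{-3/2}n^{-1/2}\le C\sqrt{x/\mu_*}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:iff}}
Part (i) follows from \eqref{eq:laplace} and the continuity theorem for Laplace transforms.

In (ii), sufficiency follows from \eqref{eq:main}. Conversely, suppose that $\cR_\TM/a_n\to1$ in probability. By Theorem~\ref{thm:main}, $\cR_\TM/\oR_\TM$ is tight, so $a_n/\oR_\TM$ is bounded. Every subsequence has a further subsequence along which $a_n/\oR_\TM$ and $(\oV_\M+\oV_\uparrow)/\oR_\TM$ converge. The variances concentrate, so $\cB_\TM/\oR_\TM$ converges in probability to a constant along it. By \eqref{eq:laplace}, so does $\cB_{\mathrm G}/\oR_\TM$. The latter has bounded fourth moment by \eqref{eq:Gp}, so its variance tends to zero. But \eqref{eq:Gp} also gives
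\[
\Var\cB_{\mathrm G}\ge2\Tr\big((\Gamma')^2\big)\ge2\mu_*^2\rho_q^2 .
\]
Thus $\rho_q/\oR_\TM\to0$. The proof for the bias is the same with the variance terms omitted.

For (iii), Theorem~\ref{thm:main} shows that $\cR_\TM/\oR_\TM$ is tight. Together with the lower tail bound in Theorem~\ref{thm:law}, it shows that $\oR_\TM/\cR_\TM$ is tight too. \qed

\subsection{Proof of Corollary~\ref{cor:threshold}}
We have $h=H_q\delta_q-(I-H_q)\beta_0$, and $H_q$ is an orthogonal projection. Averaging \eqref{eq:bv} gives
\[
\E_\beta(\cR_\M-\cR_\TM)=\frac{\sigma_q^2}p\,\mathrm{SNR}(1-\mathrm{SSR})\Tr(\Pi H_q)-\cV_\uparrow .
\]
So $\hat\theta=p\cV_\uparrow/(\sigma_q^2\Tr(\Pi H_q))$, with $\hat\theta=\infty$ if the denominator vanishes. Proposition~\ref{prop:one}(a) for the target gives $\Tr(\Pi H_q)=(1\pm\epsilon_t)\Tr(WH_q)$. Part (c) for the source, with $D_q\preceq S_q$, gives $\Tr(WH_q)=(1\pm\epsilon_t)\Tr(WS_q)$. Combine these with the estimate for $\cV_\uparrow$ in Theorem~\ref{thm:main}, and recall that $W$ is a multiple of $D_0$. \qed

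\subsection{Proof of Corollary~\ref{cor:multi}}
By independence of the noises,
\[
\cR(\hat\beta_w)=\cV_\M+\sum_{q=1}^Qw_q^2\sigma_q^2\Tr(\Pi A_qA_q^\top)+\|h_Q\|_\Pi^2,
\]
where $h_k=\sum_{1\le q\le k}w_qH_q\beta_q+\sum_{q>k}w_qS_q\beta_q-\beta_0$. Theorem~\ref{thm:main} handles the variances, and Proposition~\ref{prop:one}(a) gives $\|h_Q\|_\Pi^2=(1\pm\epsilon_t)\|h_Q\|_W^2$.

Put $\tau_k^2=w_k^2\|\beta_k\|_{D_k}^2\Tr M_k$. The vector $h_{k-1}$ is independent of $X_k$, and $h_k=h_{k-1}+(H_k-S_k)w_k\beta_k$. By Proposition~\ref{prop:one}(d),
\[
\Big|\|h_k\|_W-\big(\|h_{k-1}\|_W^2+\tau_k^2\big)^{1/2}\Big|\le\epsilon_t\tau_k+C|w_k|\sqrt{t\rho_k}.
\]
The maps $y\mapsto(y^2+\tau_k^2)^{1/2}$ are $1$-Lipschitz. Hence $\|h_Q\|_W$ differs from $(\|h_0\|_W^2+\sum_k\tau_k^2)^{1/2}$ by at most the sum of these errors. Since $\sum_k\tau_k\le(Q\oR_w)^{1/2}$, the triangle inequality and a union bound finish the proof. \qed

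\end{document}
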